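# Wasserstein Tube MPC with Unbounded Noise for Plants of Spectral Radius at Most One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein Tube MPC (WT-MPC) of Aolaritei, Fochesato, Lygeros and Dörfler is recursively feasible when the noise stays in a known polytope $\mathcal W$. We allow any i.i.d. noise from a small type-1 Wasserstein ball on $\mathbb R^d$, so the support may be unbounded and the variance infinite. We assume compact constraints, a strict form of the usual tube conditions, and a plant of spectral radius at most one, with arbitrary Jordan blocks. We keep WT-MPC unchanged and add a recovery controller that acts only when it is infeasible. Let $\pi$ be the probability that the noise leaves $\mathcal W$, and let $\tau$ be the expected minimum time, per step, needed to undo such escapes. We show that: (1) the input constraints always hold; (2) at every time, WT-MPC is infeasible with probability at most $(1+\alpha)\tau+C\pi$, where $\alpha>0$ is arbitrary if the radius is small enough, and the closed-loop chance constraint loses at most this amount; (3) no causal controller, even one that knows the distribution, does better than $(1-\alpha)\tau-C\pi$; and (4) no such guarantee exists if the spectral radius exceeds one.

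## I. Introduction

Tube model predictive control (MPC) enforces constraints under uncertainty by planning a nominal trajectory and leaving room around it for the effect of the noise. Robust tubes contain every noise realization [2]. Stochastic tubes are smaller, since they tolerate a prescribed violation probability [3].

When the noise is known only through samples, Aolaritei et al. [1] build the tube from Wasserstein ambiguity sets. Their closed-loop result [1, Proposition 3] is that WT-MPC is recursively feasible, and hence respects hard input constraints and a state chance constraint at all times. This requires a known compact noise support, which no finite sample can certify. They leave unbounded support open.

One way to handle unbounded noise is to make the input constraints probabilistic, as in indirect-feedback MPC [4] and its recent extension to Gelbrich ambiguity sets [5]. The Wasserstein scheme [6] admits a saturated tube controller, but softens its state constraints to remain feasible. Heavy tails are addressed through extreme value theory in [7].

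Hard input bounds have been retained by saturating the noise in the policy [8], [9], by including the saturation in the tube [10], or by switching to a saturated deadbeat law [11]. As far as we know, the closed-loop guarantees of these schemes, like the underlying stabilization results [12], [13], require finite noise variance and a Schur or Lyapunov stable plant. This excludes the double integrator used in [1]. It also excludes every type-1 Wasserstein ball of positive radius on $\mathbb R^d$, since each contains distributions of infinite variance.

In this paper, we extend the closed-loop result of [1] to such balls. For i.i.d. noise, compact constraints, spectral radius at most one, a strictly feasible tube and a sufficiently small radius $\varepsilon$, we show that:

- WT-MPC with recovery respects the input constraints surely, and is infeasible with probability at most $(1+\alpha)\tau+C\pi$, uniformly in time. For noise supported on $\mathcal W$, the controller and its guarantees are exactly those of [1] (Theorem 2).
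- The coefficient of $\tau$ is optimal for each distribution separately, up to the term $C\pi$ (Theorem 3).
- Over the distributions with $\pi\le\pi_0$, where $0<\pi_0=o(\varepsilon)$, the best worst-case infeasibility probability is $\theta\varepsilon+o(\varepsilon)$. The constant $\theta$ comes from a deterministic minimum-time problem (Corollary 4).

The spectral condition is necessary (Proposition 5).

Several ingredients are borrowed. Clipping the noise goes back to [8], and backup modes for infeasibility appear in, e.g., [14]. Global stabilization of the noise-free plant by bounded inputs is classical [15]. Our tapered input bound adapts the linearly decaying weight of Korobov's controllability function [16], and the counting argument is a busy-period argument from queueing theory [17].

### A. Mathematical Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm, $\mathcal B$ for its closed unit ball, $\rho(A)$ for the spectral radius, and $W_1$ for the type-1 Wasserstein distance. Further, $\mathbb N=\{0,1,\dots\}$, $[i:j]=\{i,\dots,j\}$, and $\mathbb E[Y;E]=\mathbb E[Y\mathbf 1_E]$. The symbols $\oplus$ and $\ominus$ denote Minkowski sum and Pontryagin difference. For $\gamma\in(0,1)$,
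$$\mathrm{CVaR}_{1-\gamma}(Y)=\inf_{s\in\mathbb R}\ s+\gamma^{-1}\mathbb E(Y-s)_+ .$$
If this quantity is nonpositive, then $\Pr(Y>0)\le\gamma$. Among several solutions of a convex problem we always select the one of least norm, so all control laws below are Borel.

**Definition 1.** Given $A\in\mathbb R^{d\times d}$ and $k\in\mathbb N$, let
$$\|x\|_k:=\min\Big\{\sum_{i=0}^k|x_i| :\ x=\sum_{i=0}^kA^ix_i\Big\}.$$

This norm is the least total disturbance that produces $x$ within $k+1$ steps. It satisfies $\|x\|_0=|x|$, $\|A^ix\|_k\le|x|$ for $i\le k$, and $\|Ax\|_{k+1}\le\|x\|_k$.

## II. Wasserstein Tube MPC with Recovery

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,$$
with measured state $x_t\in\mathbb R^d$, deterministic $x_0$, and a gain $K$ for which $A_K:=A+BK$ is Schur stable. The input set $\mathcal U\subset\mathbb R^m$ is compact and convex. The state constraint set $\mathcal X=\{x:h(x)\le0\}$ is compact, with $h$ a maximum of finitely many affine functions. A policy is *admissible* if it is causal and takes values in $\mathcal U$.

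### A. Distributional Uncertainty Without a Support Constraint

Let $\widehat{\mathbb P}$ be the empirical distribution of $n$ noise samples, let $\hat\mu$ be its mean, and let
$$\mathbb B_\varepsilon:=\{\mathbb Q\text{ on }\mathbb R^d:\ W_1(\mathbb Q,\widehat{\mathbb P})\le\varepsilon\}.$$

**Assumption 1.**

(i) The noise is i.i.d. with unknown distribution $\mathbb P\in\mathbb B_\varepsilon$.

(ii) The compact polytope $\mathcal W$ contains the origin and the samples.

Here $\mathcal W$ is only a design parameter, and $\mathbb P$ need not be supported on it. We call the event $w\notin\mathcal W$ an *escape*, and set
$$\pi:=\mathbb P(w\notin\mathcal W),\qquad r_{\mathcal W}:=\max_{w\in\mathcal W}|w|.$$
An optimal coupling of $\mathbb P$ and $\widehat{\mathbb P}$ gives
$$\mathbb E\,\mathrm{dist}(w,\mathcal W)\le\varepsilon,\qquad \mathbb E[\,|w|;w\notin\mathcal W]\le\varepsilon+r_{\mathcal W}\pi. \tag{1}$$

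**Remark 1.** Outlying samples can be moved into $\mathcal W$. By the triangle inequality, it suffices to add their total displacement, divided by $n$, to $\varepsilon$.

### B. MPC with Distributionally Robust CVaR Constraints

We recall the scheme of [1]. Let $\mathcal E_k=\bigoplus_{j<k}A_K^j\mathcal W$, with $\mathcal E_0=\{0\}$ and compact limit $\mathcal E_\infty$. Define
$$\Gamma_1=\{z:\ \mathrm{CVaR}^{\mathbb Q}_{1-\gamma}(h(z+w))\le0\ \text{ for all }\mathbb Q\in\mathbb B_\varepsilon\text{ supported on }\mathcal W\}.$$
For $k\ge2$, let $\Gamma_k$ be its $k$-step analogue from [1, Proposition 2], a closed convex set containing $\mathcal X\ominus\mathcal E_k$. The tightened sets are
$$\mathcal Z_k=\bigcap_{p=1}^k\Big(\Gamma_p\ominus\bigoplus_{j=p}^{k-1}A_K^j\mathcal W\Big)\supseteq\mathcal X\ominus\mathcal E_k .$$
With $Q\succeq0$ and $R\succ0$, WT-MPC applies the first input $v_0$ of the solution to
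$$
\begin{aligned}
\min\ &\sum_{k=0}^{N-1}\big(z_k^\top Qz_k+v_k^\top Rv_k\big)\\
\text{s.t. }&z_{k+1}=Az_k+Bv_k,\quad v_k\in\mathcal U\ominus K\mathcal E_k,&&k\in[0:N-1],\\
&z_k\in\mathcal Z_k,&&k\in[1:N-1],\\
&z_0=x_t,\quad z_N\in\mathcal Z_f .
\end{aligned}
$$
Let $\mathcal F$ be the set of states at which this problem is feasible.

**Assumption 2.**

(i) The closed convex set $\mathcal Z_f\subseteq\mathcal Z_N$ satisfies $K\mathcal Z_f\subseteq\mathcal U\ominus K\mathcal E_N$ and $A_K\mathcal Z_f\oplus A_K^N\mathcal W\subseteq\mathcal Z_f$. Moreover, $x_0\in\mathcal F$.

(ii) For some $\delta>0$ and $\eta\in(0,1]$, we have $K\mathcal E_\infty\oplus\delta\mathcal B\subseteq\mathcal U$ and $\mathcal E_\infty\oplus\eta\mathcal B\subseteq\mathcal F$.

(iii) $\rho(A)\le1$.

**Remark 2.** Condition (i) is that of [1], and (ii) asks that the limiting tube fit strictly. If $\mathcal E_\infty\subset\operatorname{int}\mathcal X$ and $K\mathcal E_\infty\subset\operatorname{int}\mathcal U$, all the inclusions hold for $\mathcal Z_f=A_K^N\mathcal E_\infty\oplus\mathcal O$, where $\mathcal O$ is a small $A_K$-invariant ellipsoid centered at the origin. Indeed, $\mathcal E_k\oplus A_K^k\mathcal E_\infty=\mathcal E_\infty$, so $v_k=Kz_k$ is feasible from every point of $\mathcal E_\infty\oplus\mathcal O$.

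We use only two properties of WT-MPC. Let $x\in\mathcal F$, let $u\in\mathcal U$ be the WT-MPC input, and let $z=Ax+Bu$.

- **(P1)** $z+w\in\mathcal F$ for every $w\in\mathcal W$. This is [1, Proposition 3].
- **(P2)** $\mathbb Q(z+w\notin\mathcal X)\le\gamma$ for every $\mathbb Q\in\mathbb B_\varepsilon$ supported on $\mathcal W$. This holds because $z\in\Gamma_1$.

By (P2), $z\in\mathcal X\oplus(-\mathcal W)$. Hence $A\mathcal F$ is bounded.

### C. Recovery from Infeasibility

We first construct a small feedback whose settling time increases at most linearly under a new disturbance. The minimum-time feedback lacks this property in the presence of Jordan blocks, because it leaves no input in reserve. We therefore taper the input bound along the horizon.

Let $\Pi_c$ be the spectral projector of $A$ for the eigenvalues on the unit circle, and let $\Pi_s=I-\Pi_c$. On the range of $\Pi_s$, fix a norm $|\cdot|_s\ge|\cdot|$ such that $|Ax|_s\le\lambda_s|x|_s$ with $\lambda_s\in(0,1)$. Put $g=(1-\lambda_s)\eta/2$. Decrease $\delta$, if necessary, so that $|\Pi_sB\nu|_s\le g$ whenever $|\nu|\le\delta$.

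Let $V_c(\xi)$ be the least $L\in\mathbb N$ for which there are inputs satisfying
$$\Pi_c\Big(A^L\xi+\sum_{j<L}A^{L-1-j}B\nu_j\Big)=0,\qquad|\nu_j|\le\delta\Big(1-\frac jL\Big),\quad j\in[0:L-1]. \tag{2}$$
Let $\kappa(\xi)$ be the first of these inputs, with $\kappa(\xi)=0$ if $L=0$. Finally, set
$$V_s(\xi):=\big\lceil(|\Pi_s\xi|_s-\eta)_+/g\big\rceil,\qquad V:=\max\{V_c,V_s\}.$$

**Proposition 1.** *Let Assumption 2 hold. Then $V$ takes values in $\mathbb N$, $|\kappa|\le\delta$, and:*

*(a) $V(0)=0$, and $V(\xi)=0$ implies $|\xi|\le\eta$;*

*(b) $V(A\xi+B\kappa(\xi))\le(V(\xi)-1)_+$;*

*(c) for each $a\in(0,1]$ there is $c_a\ge1$ such that, for all $\xi,x\in\mathbb R^d$ and $k\in\mathbb N$,*
$$V(\xi+x)\le V(\xi)+ak+c_a(1+\|x\|_k).$$

*Proof.* See Appendix A. ∎

This feedback uses only a small part of $\mathcal U$. To recover at the optimal speed, we precede it with a maneuver that uses all of $\mathcal U$. Let
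$$\bar x=(I-A_K)^{-1}\hat\mu\in\mathcal E_\infty,\qquad \bar u=K\bar x,$$
so that $\bar x=A\bar x+B\bar u+\hat\mu$. Define the *minimum time*
$$T(x):=\min\Big\{k\in\mathbb N:\ \Big|A^kx+\sum_{j<k}A^{k-1-j}B(u_j-\bar u)\Big|\le1\ \text{ for some }u_j\in\mathcal U\Big\} \tag{3}$$
and the *load*
$$\tau:=\mathbb E[T(w);\,w\notin\mathcal W].$$
Since $\bar u+\delta\mathcal B\subseteq\mathcal U$, Proposition 1 and (1) give
$$T(x)\le V(x)\le c_1(1+|x|),\qquad \tau\le c_1\varepsilon+c_1(1+r_{\mathcal W})\pi. \tag{4}$$

**The controller.** Whenever $x_t\in\mathcal F$, apply WT-MPC. An *episode* is a maximal run of consecutive times with $x_t\notin\mathcal F$. If one starts at time $s$, compute $w_{s-1}$ from the measured states and let $T=T(w_{s-1})$. While the episode lasts, proceed as follows.

- *Phase 1* ($s\le t<s+T$). Apply, in open loop, the inputs that attain (3) for $x=w_{s-1}$.
- *Phase 2* ($t\ge s+T$). Starting from $y_{s+T}=0$, apply
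$$u_t=Ky_t+\kappa(x_t-y_t),\qquad y_{t+1}=A_Ky_t+\mathrm{proj}_{\mathcal W}(w_t).$$

The controller does not use $\mathbb P$, $\pi$ or $\tau$.

## III. Recursive Feasibility

With unbounded noise, a single step can leave $\mathcal F$. What can be guaranteed is that the probability of infeasibility does not accumulate over time.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every noise sequence, WT-MPC with recovery is well defined, satisfies $u_t\in\mathcal U$, and coincides with WT-MPC until the first escape. Moreover, for each $\alpha\in(0,1)$ there are $\varepsilon_0,C>0$ such that, if $\varepsilon\le\varepsilon_0$, then for all $t\in\mathbb N$,*
$$\Pr(x_t\notin\mathcal F)\le(1+\alpha)\tau+C\pi, \tag{5}$$
$$\Pr(x_{t+1}\notin\mathcal X)\le\gamma+(1+\alpha)\tau+C\pi. \tag{6}$$
*The constants depend only on $\alpha$ and $(A,B,K,\mathcal U,\mathcal X,\mathcal W,\delta,\eta)$.*

*Proof.* See Appendix B. ∎

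If $\mathbb P$ is supported on $\mathcal W$, then $\tau=\pi=0$ and no episode occurs, whatever the radius. This is the result of [1], with the same feasible region and no additional tightening.

The next theorem shows that the load is unavoidable. It applies in particular to $\mathcal S=\mathcal F$ and to $\mathcal S=\mathcal X$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\mathcal S$ be a Borel set with $A\mathcal S$ bounded. For each $\alpha\in(0,1)$ there are $\varepsilon_0,C>0$ such that, if $\varepsilon\le\varepsilon_0$, every admissible policy satisfies*
$$\limsup_{t\to\infty}\Pr(x_t\notin\mathcal S)\ge(1-\alpha)\tau-C\pi .$$
*The policy may depend on $\mathbb P$. The constants depend only on the data listed in Theorem 2 and on a bound for $A\mathcal S$.*

*Proof.* See Appendix C. ∎

We now take the worst case over the ambiguity set. Define
$$\theta:=\limsup_{|x|\to\infty}\frac{T(x)}{|x|},$$
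which is finite by (4). If $\rho(A)<1$, then $T(x)=O(\log|x|)$ and $\theta=0$. If $\rho(A)=1$, then $\theta>0$, because bounded inputs reduce the modulus of a unit-circle mode by at most a constant per step. For a given policy and $\pi_0\in(0,1]$, let
$$J(\varepsilon,\pi_0):=\sup_{\mathbb P\in\mathbb B_\varepsilon:\ \pi\le\pi_0}\ \sup_{t}\ \Pr(x_t\notin\mathcal F).$$

**Corollary 4.** *Let Assumptions 1 and 2 hold.*

*(i) For each $\alpha>0$ there are $\varepsilon_0,C>0$, depending only on $\bar u$ and the data listed in Theorem 2, such that for $0<\varepsilon\le\varepsilon_0$ and all $\pi_0\in(0,1]$,*
$$
\begin{aligned}
J(\varepsilon,\pi_0)&\le(\theta+\alpha)\varepsilon+C\pi_0&&\text{for WT-MPC with recovery},\\
J(\varepsilon,\pi_0)&\ge(\theta-\alpha)\varepsilon&&\text{for every admissible policy}.
\end{aligned}
$$

*(ii) Suppose that all samples are at distance at least $\Delta>0$ from the complement of $\mathcal W$. Then WT-MPC with recovery satisfies*
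$$\Pr(x_t\in\mathcal X)\ge1-\gamma-C(1+\Delta^{-1})\varepsilon\qquad\text{for all }\mathbb P\in\mathbb B_\varepsilon,\ t\ge1,$$
*where $C$ depends only on $(A,B,K,\mathcal U,\mathcal X,\mathcal W,\delta,\eta)$.*

*Proof.* See Appendix D. ∎

**Remark 3.** Decreasing $\varepsilon$ enlarges the sets $\Gamma_k$, so Assumption 2 persists with the same $\mathcal Z_f$, $\delta$ and $\eta$. For fixed samples, the optimal value of $J$ is therefore $\theta\varepsilon+o(\varepsilon)$ as $\varepsilon\to0$ with $\pi_0=o(\varepsilon)$.

The regime $\pi_0\ll\varepsilon$ is natural for data. If $\mathcal W$ is fixed in advance and $\pi>\ln(1/\beta)/n$, then all $n$ samples fall in $\mathcal W$ with probability less than $\beta$. In contrast, the usual confidence radii decay no faster than $n^{-1/2}$ [18].

**Remark 4.** The robust tube $\Gamma_k=\mathcal X\ominus\mathcal E_k$ satisfies (P1), and (P2) with $\gamma=0$. For that choice, (6) also matches Theorem 3 with $\mathcal S=\mathcal X$.

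Finally, Assumption 2(iii) cannot be removed. The following is a version of the known obstruction for unstable plants [13].

**Proposition 5.** *Let Assumption 1(ii) hold, let $\rho(A)>1$, and let $\varepsilon,\pi_0>0$. There is $\mathbb P\in\mathbb B_\varepsilon$ with $\pi\le\pi_0$ such that $\Pr(x_t\in\mathcal S)\to0$ for every admissible policy and every Borel set $\mathcal S$ with $A\mathcal S$ bounded.*

*Proof.* See Appendix E. ∎

## IV. Example

We evaluate $\theta$ for the benchmark of [1]:
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0.5\\1\end{bmatrix},$$
with $\mathcal U=[-1,1]$, $\mathcal W=[-0.15,0.15]^2$ and $\mathcal X=[-10,2]\times[-2,2]$.

Take $K=[-1\ \ {-1.5}]$. Then $A_K^2=0$, $K\mathcal E_\infty=[-0.6,0.6]$ and $\mathcal E_\infty\subseteq[-0.375,0.375]^2$, so Remark 2 applies. We have $\bar u=-\hat\mu_2$, and we suppose that $\hat\mu_2=0$.

The unit ball can be steered to the origin in a bounded number of steps. Replacing the target in (3) by the origin therefore leaves $\theta$ unchanged. The set of states that reach the origin in $k$ steps has support function $\phi\mapsto\sum_{j=1}^k|\phi_2-(j-\tfrac12)\phi_1|$. Its inradius $r_k$ thus satisfies
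$$\frac{r_k}k=\min_{|\phi|=1}\frac1k\sum_{j=1}^k\Big|\phi_2-b\,\frac{j-1/2}{k}\Big|,\qquad b=k\phi_1 .$$

The average is at least $|b|/2-1$ and equals $1$ at $b=0$. Minimizers therefore have $|b|\le4$ and $|\phi_2|\to1$. By uniform convergence of the Riemann sums,
$$\frac{r_k}k\to\min_b\int_0^1|1-bs|\,ds=\min_{b\ge1}\Big(\frac b2+\frac1b-1\Big)=\sqrt2-1 .$$

Hence $\theta=1+\sqrt2$. In the regime of Remark 3, dropping the support assumption costs an infeasibility probability of exactly $(1+\sqrt2)\varepsilon+o(\varepsilon)$, and WT-MPC with recovery attains this value.

## V. Limitations and Future Work

Theorems 2 and 3 agree to leading order when $\tau\gg\pi$, that is, when escapes are rare and large. For light tails, $\tau$ and $\pi$ may be comparable, and we do not determine the best coefficient of $\pi$. The constants $\varepsilon_0$ and $C$ are conservative, and the horizons of the convex problems behind (2) and (3) grow with the size of the escape. Dependent noise and model uncertainty are left for future work.

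## References

[1] L. Aolaritei, M. Fochesato, J. Lygeros, F. Dörfler. Wasserstein tube MPC with exact uncertainty propagation. *IEEE CDC*, 2023. arXiv:2304.12093.

[2] D. Q. Mayne, M. M. Seron, S. V. Raković. Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica*, 2005.

[3] B. Kouvaritakis, M. Cannon, S. V. Raković, Q. Cheng. Explicit use of probabilistic distributions in linear predictive control. *Automatica*, 2010.

[4] L. Hewing, K. P. Wabersich, M. N. Zeilinger. Recursively feasible stochastic model predictive control using indirect feedback. *Automatica*, 2020.

[5] J. Sun, R. Cescon, M. Bartos, M. N. Zeilinger. Distributionally robust indirect-feedback stochastic MPC with Gelbrich ambiguity sets. arXiv:2611.13986, 2026.

[6] C. Mark, S. Liu. Data-driven distributionally robust MPC: An indirect feedback approach. arXiv:2109.09558, 2021.

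[7] X. Ye, W. Tang. Stochastic MPC under heavy-tailed disturbances: An extreme value theory approach. arXiv:2609.21170, 2026.

[8] P. Hokayem, D. Chatterjee, J. Lygeros. On stochastic receding horizon control with bounded control inputs. *IEEE CDC*, 2009. arXiv:0902.3944.

[9] J. A. Paulson, E. A. Buehler, R. D. Braatz, A. Mesbah. Receding-horizon stochastic model predictive control with hard input constraints and joint state chance constraints. arXiv:1506.08471, 2015.

[10] C. Karam, M. Tacchi, M. Fiacchini. A stochastic tube-based MPC framework with hard input constraints. arXiv:2602.19867, 2026.

[11] C. Lei, S. Siriya, D. Nešić, Y. Pu. Non-asymptotic bounds of learning-based linear MPC with input constraints and unbounded stochastic noise. arXiv:2607.13513, 2026.

[12] F. Ramponi, D. Chatterjee, A. Milias-Argeitis, P. Hokayem, J. Lygeros. Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input. *IEEE Trans. Automatic Control*, 2010.

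[13] D. Chatterjee, F. Ramponi, P. Hokayem, J. Lygeros. On mean square boundedness of stochastic linear systems with bounded controls. *Systems & Control Letters*, 2012.

[14] L. Hewing, M. N. Zeilinger. Stochastic model predictive control for linear systems using probabilistic reachable sets. *IEEE CDC*, 2018.

[15] Y. Yang, E. D. Sontag, H. J. Sussmann. Global stabilization of linear discrete-time systems with bounded feedback. *Systems & Control Letters*, 1997.

[16] V. I. Korobov. A general approach to the solution of the bounded control synthesis problem in a controllability problem. *Matematicheskii Sbornik*, 1979.

[17] S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[18] N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 2015.

## Appendix

### A. Proof of Proposition 1

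Part (a) follows from the definitions, since $V_c(\xi)=0$ means $\Pi_c\xi=0$.

**Step 1: part (c) and finiteness.** Suppose that $L=V_c(\xi)$ is finite, with inputs $\nu_j$ as in (2). Let $c$ be the constant of Lemma 6 for $b=2+4/a$, and set
$$\sigma=\big\lceil ak+16d+16c\|x\|_k/\delta\big\rceil,\qquad L'=L+\sigma,\qquad \ell=\lceil L'/4\rceil .$$
Then $\ell\ge4d$, $\ 2\ell+k\le b\ell$, and $[\ell:2\ell-1]\subset[L'/4,3L'/4]$.

Write $x=\sum_{i\le k}A^ix_i$ with $\sum_i|x_i|=\|x\|_k$. Apply Lemma 6 to each $x_i$ with exponent $2\ell+i$, and add the resulting inputs. This gives $\nu'_\ell,\dots,\nu'_{2\ell-1}$ with
$$\Pi_c\Big(A^{2\ell}x+\sum_{j=\ell}^{2\ell-1}A^{2\ell-1-j}B\nu'_j\Big)=0,\qquad|\nu'_j|\le\frac{c\|x\|_k}{\ell}\le\frac{\delta\sigma}{4L'} .$$
Extend $\nu$ and $\nu'$ by zeros. Their sum satisfies the equality in (2) for the state $\xi+x$ and horizon $L'$.

The input bounds in (2) are clear for $j\notin[\ell:2\ell-1]$. For $j$ in this window, the room gained by passing from $L$ to $L'$ is $\delta$ times
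$$\frac jL-\frac j{L'}=\frac{j\sigma}{LL'}\ge\frac\sigma{4L'}\quad(j<L),\qquad 1-\frac j{L'}\ge\frac14\ge\frac\sigma{4L'}\quad(j\ge L).$$
Hence $V_c(\xi+x)\le V_c(\xi)+\sigma$. Taking $\xi=0$ shows that $V_c$ is finite everywhere.

For the stable part, $V_s(\xi+x)\le V_s(\xi)+1+|\Pi_sx|_s/g$. Also $|\Pi_sx|_s\le\sum_i|\Pi_sx_i|_s$, which is at most a constant times $\|x\|_k$. This proves (c).

**Step 2: part (b).** If $V_c(\xi)=0$, then $\kappa(\xi)=0$ and $V_c(A\xi)=0$. If $L=V_c(\xi)\ge1$, the shifted inputs solve (2) for the successor state with horizon $L-1$, because
$$1-\frac{j+1}L\le1-\frac j{L-1},\qquad j\in[0:L-2].$$

Under $\kappa$, the quantity $|\Pi_s\xi|_s$ becomes at most $\lambda_s|\Pi_s\xi|_s+g$. This is at most $|\Pi_s\xi|_s-g$ if $|\Pi_s\xi|_s\ge\eta$, and at most $\eta$ otherwise. So (b) holds for both $V_c$ and $V_s$, and hence for $V$. ∎

### B. Proof of Theorem 2

The controller is well defined by (4). Its inputs lie in $\mathcal U$ by construction under WT-MPC and in Phase 1. In Phase 2, this follows from $y_t\in\mathcal E_\infty$, $|\kappa|\le\delta$ and Assumption 2(ii). By (P1), an episode can start at time $s$ only if $w_{s-1}\notin\mathcal W$.

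**Step 1: noise accumulated during a maneuver.** This step holds for any admissible policy and any set $\mathcal S$ with $A\mathcal S$ bounded. Fix $a\in(0,1]$, assume $\varepsilon\le a/c_a$, and fix $s\ge1$. Put $z=Ax_{s-1}+Bu_{s-1}$, $\ T=T(w_{s-1})$, and
$$\zeta_k=A^kw_{s-1}+\sum_{j<k}A^{k-1-j}B(u_{s+j}-\bar u),\qquad D_k=\sum_{j<k}A^{k-1-j}(w_{s+j}-\hat\mu).$$
Since $\bar x=A\bar x+B\bar u+\hat\mu$, induction gives
$$x_{s+k}=\bar x+A^k(z-\bar x)+\zeta_k+D_k. \tag{7}$$

The sets $A\mathcal S$, $\mathcal U$ and $\mathcal E_\infty$ are bounded. So there is a constant $R_0$ such that, whenever $x_{s-1}\in\mathcal S$,
$$1+|\bar x|+|A\bar x|+|z-\bar x|+\sup_{x\in\mathcal S}|Ax|\le R_0 .$$
Define
$$M:=aT+c_a\Big(1+R_0+\max_{k\le T}\|D_k\|_k\Big).$$
This variable depends only on $w_{s-1},\dots,w_{s+T-1}$. By Lemma 7, for a suitable constant $C_a$,
$$\mathbb E[M\mid w_{s-1}]\le aT+c_a\big(1+R_0+3d\,r_{\mathcal W}T^{3/4}+\varepsilon T\big)\le3aT+C_a. \tag{8}$$

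**Step 2: length of an episode.** Take $\mathcal S=\mathcal F$, $a=\alpha/6$ and $\varepsilon_0=\min\{a/c_a,1/(4c_1)\}$. We may assume $\pi\le1/(4c_1)$, since otherwise the claims are trivial for $C\ge4c_1$.

Suppose that an episode starts at $s$ and reaches Phase 2. Then $|\zeta_T|\le1$, so (7) gives $\|x_{s+T}\|_T\le R_0+\|D_T\|_T$. Proposition 1(c), with $\xi=0$, yields $V(x_{s+T})\le M$.

In Phase 2, the difference $\xi_t=x_t-y_t$ evolves as
$$\xi_{t+1}=A\xi_t+B\kappa(\xi_t)+w_t-\mathrm{proj}_{\mathcal W}(w_t).$$
While the episode lasts, $V(\xi_t)\ge1$, since otherwise $x_t\in\mathcal E_\infty\oplus\eta\mathcal B\subseteq\mathcal F$. By Proposition 1(b) and (c), the latter with $k=0$,
$$V(\xi_{t+1})\le V(\xi_t)-1+\sigma_t,\qquad \sigma_t:=c_1\big(1+\mathrm{dist}(w_t,\mathcal W)\big)\mathbf 1_{\{w_t\notin\mathcal W\}} .$$
By (1), $\mathbb E\sigma_t\le c_1(\pi+\varepsilon)\le1/2$.

Consider the random walk $S_i=M+\sum_{j<i}(\sigma_{s+T+j}-1)$ and the time $H=\inf\{i:S_i<1\}$. During Phase 2 we have $1\le V(\xi_{s+T+i})\le S_i$. The episode therefore contains at most $\Lambda_s:=T+H$ times.

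Given $w_{s-1},\dots,w_{s+T-1}$, the increments of $S$ are i.i.d. with mean at most $-1/2$. Moreover, $S_{i\wedge H}\ge0$. Optional stopping bounds the conditional mean of $i\wedge H$ by $2M$. Letting $i\to\infty$ and using (8),
$$\mathbb E[\Lambda_s\mid w_{s-1}]\le(1+\alpha)T+2C_a. \tag{9}$$

**Step 3: uniformity in time.** The variable $\Lambda_s$ is defined whether or not an episode starts at $s$. It is a fixed function of $(w_{s-1},w_s,\dots)$, so the distribution of $(w_{s-1},\Lambda_s)$ does not depend on $s$.

If $x_t\notin\mathcal F$, the current episode started at some $s\in[1:t]$ with $w_{s-1}\notin\mathcal W$ and $\Lambda_s>t-s$. Hence
$$\Pr(x_t\notin\mathcal F)\le\sum_{k\ge0}\Pr(w_0\notin\mathcal W,\ \Lambda_1>k)=\mathbb E[\Lambda_1;w_0\notin\mathcal W].$$
By (9), this is at most $(1+\alpha)\tau+2C_a\pi$, which proves (5).

**Step 4: the chance constraint.** The projection onto $\mathcal W$ is 1-Lipschitz and fixes the samples. The distribution of $\mathrm{proj}_{\mathcal W}(w_t)$ therefore belongs to $\mathbb B_\varepsilon$ and is supported on $\mathcal W$. Since $w_t$ is independent of $x_t$, (P2) gives
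$$\Pr(x_t\in\mathcal F,\ w_t\in\mathcal W,\ x_{t+1}\notin\mathcal X)\le\gamma .$$
Thus $\Pr(x_{t+1}\notin\mathcal X)\le\gamma+\pi+\Pr(x_t\notin\mathcal F)$. Increasing $C$ by one gives (6). ∎

### C. Proof of Theorem 3

Use the notation of Step 1 in Appendix B, with $a=\alpha/4$ and $\varepsilon_0=\min\{a/c_a,a/c_1\}$.

**Step 1: no early return.** Suppose that $x_{s-1}\in\mathcal S$ and that $x_{s+k}\in\mathcal S$ for some $k\in[0:T-1]$. By (7),
$$A\zeta_k=Ax_{s+k}-A\bar x-A^{k+1}(z-\bar x)-AD_k .$$
Hence $\|A\zeta_k\|_{k+1}\le R_0+\|D_k\|_k$, and Proposition 1(c) gives $V(A\zeta_k)\le M$.

In the noise-free system of (3), the realized inputs $u_s,\dots,u_{s+k-1}$, followed by $\bar u$, take $w_{s-1}$ to $A\zeta_k$. By (4), at most $M$ further steps reach the unit ball. Minimality of $T$ gives $T\le k+1+M$. Thus, on every sample path,
$$x_{s-1}\in\mathcal S\ \Longrightarrow\ x_{s+k}\notin\mathcal S\quad\text{for all }0\le k<\Lambda'_s:=T-1-M. \tag{10}$$

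**Step 2: decomposition by the last visit.** For $k\in[0:t-1]$, let
$$E_k=\{x_{t-k-1}\in\mathcal S\}\cap\{w_{t-k-1}\notin\mathcal W,\ \Lambda'_{t-k}>k\}.$$
By (10), on $E_k$ the last visit to $\mathcal S$ up to time $t$ occurs at time $t-k-1$. The events $E_k$ are therefore disjoint and contained in $\{x_t\notin\mathcal S\}$.

The second event in the definition of $E_k$ depends only on $w_{t-k-1},w_{t-k},\dots$. By causality, it is independent of the first. Consequently,
$$\Pr(x_t\notin\mathcal S)\ge\sum_{k<t}\Pr(x_{t-k-1}\in\mathcal S)\Pr(w_0\notin\mathcal W,\ \Lambda'_1>k).$$
Let $p=\limsup_t\Pr(x_t\notin\mathcal S)$. Fatou's lemma and (8) give
$$p\ge(1-p)\,\mathbb E[\Lambda_1';w_0\notin\mathcal W]\ge(1-3a)\tau-(C_a+1)\pi-p\tau .$$

If $p\ge\tau$, the claim is immediate. Otherwise, (4) gives
$$p\tau\le\tau^2\le a\tau+c_1(1+r_{\mathcal W})\pi\tau,\qquad \tau\le c_1(2+r_{\mathcal W}).$$
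Substituting yields $p\ge(1-4a)\tau-C\pi$. ∎

### D. Proof of Corollary 4

(i) Fix $\alpha'\in(0,1)$. By (4) and the definition of $\theta$, there is $C'$ such that $T(x)\le(\theta+\alpha')|x|+C'$ for all $x$. By (1),
$$\tau\le(\theta+\alpha')(\varepsilon+r_{\mathcal W}\pi)+C'\pi .$$
Theorem 2, with $\alpha'$ small enough, gives the upper bound.

For the lower bound, choose points $q_j$ with $|q_j|\to\infty$ and $T(q_j)/|q_j|\to\theta$. For large $j$, let $\mathbb P_j$ be the mixture of $\widehat{\mathbb P}$ and the point mass at $q_j$, the latter with weight
$$\pi_j=\frac{\varepsilon}{|q_j|+r_{\mathcal W}} .$$
Then $\mathbb P_j\in\mathbb B_\varepsilon$. Its escape probability $\pi_j$ tends to zero, and its load $\pi_jT(q_j)$ tends to $\theta\varepsilon$. Theorem 3 gives $J\ge(1-\alpha')\theta\varepsilon$, which suffices for small $\alpha'$.

(ii) Markov's inequality under an optimal coupling gives $\pi\le\varepsilon/\Delta$. Take $\alpha=1/2$ in Theorem 2. If $\varepsilon\le\varepsilon_0$, combine (4) and (6). Otherwise the claim is trivial for $C\ge1/\varepsilon_0$. ∎

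### E. Proof of Proposition 5

Choose $\phi\ne0$ with $\phi^*A=\lambda\phi^*$ and $|\lambda|>1$. Let $b_0$ bound $|\phi^*(Bu+w)|$ on $\mathcal U\times\mathcal W$, and put $b_1=b_0/(|\lambda|-1)$. Choose $v\in\mathbb R^d$ with $|\phi^*v|=2(b_1+1)$.

Let $w_t=\hat w_t+\chi_tv$, where $\hat w_t\sim\widehat{\mathbb P}$ and $\chi_t$ is an independent Bernoulli variable with parameter $q=\min\{1/2,\pi_0,\varepsilon/|v|\}$. This distribution lies in $\mathbb B_\varepsilon$ and has $\pi\le\pi_0$.

Write $Y_t=|\phi^*x_t|$. Given the past and $\hat w_t$, the two possible values of $\phi^*x_{t+1}$ are $2(b_1+1)$ apart. Hence $Y_{t+1}\ge b_1+1$ with conditional probability at least $q$.

Each later step with $\chi=0$ multiplies $Y-b_1$ by at least $|\lambda|$. After a fixed number $k$ of such steps, $Y$ exceeds $b_2:=(b_0+|\phi^*v|)/(|\lambda|-1)$. From then on, every step multiplies $Y-b_2$ by at least $|\lambda|$.

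Each block of $k+1$ steps thus triggers divergence with conditional probability at least $q(1-q)^k$. It follows that $Y_t\to\infty$ almost surely. Since $\phi^*x=\lambda^{-1}\phi^*Ax$ is bounded on $\mathcal S$, the claim follows. ∎

### F. Technical Background Results

**Lemma 6.** *Let $(A,B)$ be stabilizable and let $b\ge1$. There is $c>0$ such that, for all integers $\ell\ge4d$ and $0\le k\le b\ell$ and all $x\in\mathbb R^d$, some inputs with $|\nu_j|\le c|x|/\ell$ satisfy*
$$\Pi_c\Big(A^kx+\sum_{j<\ell}A^{\ell-1-j}B\nu_j\Big)=0 .$$

*Proof.* Let $q=\lfloor(\ell-d+1)/d\rfloor$, so that $q\ge\ell/(2d)$. For each $i\in[0:q-1]$, consider Lagrange interpolation at the nodes $i,i+q,\dots,i+(d-1)q$, evaluated at $k$. Its weights have modulus at most $(b\ell/q)^{d-1}\le(2db)^{d-1}$.

These $q$ node sets are disjoint and lie in $[0:\ell-d]$. Averaging over them gives real weights with $|\omega_j|\le(2db)^d/\ell$ and
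$$\sum_{j=0}^{\ell-d}\omega_jf(j)=f(k)\qquad\text{for every polynomial $f$ of degree less than }d.$$

For an eigenvalue $\lambda$ on the unit circle with spectral projector $\Pi_\lambda$, the map $j\mapsto\lambda^{-j}A^j\Pi_\lambda$ is such a polynomial. Summing the resulting identities over $\lambda$ gives
$$A^k\Pi_c=\sum_j\omega_jA^j\Pi_cG_{k-j},\qquad G_i:=\sum_{|\lambda|=1}\lambda^i\Pi_\lambda .$$
The matrices $G_i$, $i\in\mathbb Z$, are real and uniformly bounded.

By stabilizability, the unit-circle modes are controllable. Hence $\Pi_c=\sum_{i<d}A^i\Pi_cBF_i$ for some fixed real matrices $F_i$, and
$$A^k\Pi_cx=\sum_{p=0}^{\ell-1}A^p\Pi_cB\sum_{i+j=p}\omega_jF_iG_{k-j}x .$$
Take $\nu_{\ell-1-p}$ to be minus the inner sum. It has at most $d$ terms, each bounded by a constant times $|x|/\ell$. ∎

**Lemma 7.** *Let Assumption 1 hold, and let $D_k=\sum_{j<k}A^{k-1-j}(w_j-\hat\mu)$. For every $T\in\mathbb N$,*
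$$\mathbb E\max_{k\le T}\|D_k\|_k\le3d\,r_{\mathcal W}T^{3/4}+\varepsilon T .$$

*Proof.* Take i.i.d. pairs $(w_j,\hat w_j)$ with $\hat w_j\sim\widehat{\mathbb P}$ and $\mathbb E|w_j-\hat w_j|\le\varepsilon$. Define $\widehat D_k$ by replacing $w_j$ with $\hat w_j$. For $k\le T$,
$$\|D_k\|_k\le\|\widehat D_k\|_k+\sum_{j<T}|w_j-\hat w_j| ,$$
and the last sum has mean at most $\varepsilon T$.

By Auerbach's lemma, every norm on $\mathbb R^d$ admits linear functionals $f_1,\dots,f_d$ with $\max_i|f_i(x)|\le\|x\|\le\sum_i|f_i(x)|$. Apply this to $\|\cdot\|_k$. Each $f_i(\widehat D_k)$ is then a sum of $k$ independent centered variables bounded by $2r_{\mathcal W}$, so its fourth moment is at most $3k^2(2r_{\mathcal W})^4$. Minkowski's inequality gives $\mathbb E\|\widehat D_k\|_k^4\le(3d\,r_{\mathcal W})^4k^2$. Therefore
$$\mathbb E\max_{k\le T}\|\widehat D_k\|_k\le\Big(\sum_{k=1}^T\mathbb E\|\widehat D_k\|_k^4\Big)^{1/4}\le3d\,r_{\mathcal W}T^{3/4}.\qquad∎$$
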